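# SGD on Leaky ReLU Networks Need Not Stabilize: Sharp Limits of Stochastic Lyapunov Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work shows that constant-stepsize SGD on two-layer networks with the cross-entropy loss ends in a stable regime, where every step decreases the loss in conditional expectation. These guarantees assume a smooth activation. We show that smoothness cannot be dropped, and we determine its cost.

For the leaky ReLU with slope $\alpha$ and data with margin $\gamma$, single-sample SGD has a sharp threshold at $1-\alpha=2\gamma^2+O(\gamma^3)$. Below it, SGD stabilizes on every dataset. Beyond it, two training points make a positive fraction of all iterations unstable, almost surely, for every stepsize, width and initialization. When $\gamma^2\ll1-\alpha\ll\gamma$, the failure requires minibatch noise, since full-batch gradient descent always stabilizes. In this range, with $n$ samples and batch size $b$, expected descent is recovered over $\Theta\big(n(1-\alpha)^2/(b\gamma^4)\big)$ steps. For the $\beta$-smooth Huberized activation, the worst-case stabilization time is $\Theta\big(\beta n/(b\gamma^4)\big)$ as $\beta\to\infty$, whatever the stepsize.

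## 1 Introduction

Gradient methods are often run at the Edge of Stability, where the loss oscillates (Cohen et al., 2021). On linearly separable data, existing theory describes these oscillations as transient. Gradient descent (GD) becomes monotone after finitely many steps, both for linear classifiers (Wu et al., 2024) and for smooth two-layer networks (Cai et al., 2024).

Emmanouilidis et al. (2026a) extend this picture to SGD through stochastic Lyapunov stability: an iteration is stable if the loss does not increase in conditional expectation. Their two-layer results allow any stepsize $\eta$. The activation must have slopes in $[\alpha,1]$ and a $\beta$-Lipschitz derivative, and the effective margin $\tilde\gamma=\alpha\gamma-(1-\alpha)$ must be positive. For large $\beta$ and $b\le n$, the best known guarantees are the following.

1. Every iterate with loss below a level $\tilde L_{NN}\asymp b\tilde\gamma^2/(\eta\beta n)$ is stable. SGD reaches this level and returns to it after an exit (Emmanouilidis et al., 2026a).
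2. With probability $1-\delta$, SGD stays below this level forever after $\tilde O\big((1+\eta)\beta n/(b\tilde\gamma^4\delta^2)\big)$ iterations (Emmanouilidis et al., 2026b).

Both statements become vacuous as $\beta\to\infty$, which is the case of the leaky ReLU. Yet the best-iterate rate in the first paper does not involve $\beta$, so smoothness might appear to be an artifact of the analysis. We therefore ask:

> *Does SGD stabilize without smoothness, and if not, how long does stabilization take as the activation becomes sharp?*

Our contributions are as follows.

- **SGD need not stabilize.** On an explicit dataset, SGD on a leaky ReLU network is unstable at a positive fraction of all iterations, although its loss decays as $1/t$. This holds almost surely for every stepsize, width and initialization (Theorem 3.1).
- **The threshold is sharp.** We prove a stability theorem for all separable multiclass data that needs no smoothness. It matches the counterexample, including the leading constant in $1-\alpha\approx2\gamma^2$ (Theorem 3.2 and Corollary 3.3).
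- **Noise separates SGD from GD.** For $\gamma^2\ll1-\alpha\ll\gamma$, GD always stabilizes. We find, up to absolute constants, the number of steps over which the expected loss of SGD does decrease (Theorem 3.4).
- **The known dependence on smoothness is optimal.** For an activation covered by the earlier theorems, we prove matching bounds of order $\beta n/(b\gamma^4)$ on the stabilization time. The upper bound removes $\eta$, $\delta$ and all logarithms from the term that grows with $\beta$ (Theorem 3.5).

Appendix A discusses related work. Appendices B and C contain the proofs.

## 2 SGD for Two-Layer Neural Networks

We use the model of Emmanouilidis et al. (2026a). The data are $(x_i,y_i)_{i\le n}$, with $\|x_i\|\le1$ and $y_i\in[K]$. The network has fixed signs $a_r\in\{\pm1\}$ and trainable weights $W=(w_{rj})_{r\le m,\,j\le K}$. Its logits and loss are

$$z_{ij}=\frac1m\sum_{r=1}^m a_r\phi(\langle x_i,w_{rj}\rangle),\qquad p_i=\operatorname{softmax}(z_i),\qquad L(W)=-\frac1n\sum_{i=1}^n\ln p_{iy_i}.$$

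Write $\rho_{ij}=p_{ij}-\mathbf 1\{j=y_i\}$. Each batch $\mathcal B_t$ consists of $b$ independent uniform indices. Starting from a fixed $W_0$, SGD with the rescaled stepsize $m\eta$ performs

$$w_{rj}\leftarrow w_{rj}-\frac\eta b\sum_{i\in\mathcal B_t}a_r\,\rho_{ij}\,\phi'(\langle x_i,w_{rj}\rangle)\,x_i.\tag{SGD}$$

GD replaces the batch average by the average over all samples.

### 2.1 Blanket Assumptions

**Assumption 2.1 (Separable data).** There are $\gamma\in(0,1]$ and vectors $w_j^*$ with $\sum_j\|w_j^*\|^2=1$ such that $\langle x_i,w^*_{y_i}-w^*_j\rangle\ge\gamma$ for all $i$ and all $j\ne y_i$.

**Assumption 2.2 (Activation).** The function $\phi$ is convex. There are $\alpha\in(0,1)$ and $\kappa\ge0$ such that every subgradient $c\in\partial\phi(z)$ satisfies $\alpha\le c\le1$ and $|\phi(z)-cz|\le\kappa$.

At a kink, $\phi'$ denotes a subgradient, chosen for each neuron and input by any rule that depends only on the past. Throughout,

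$$\lambda=1-\alpha,\qquad\tilde\gamma=\alpha\gamma-\lambda.$$

Our examples are the leaky ReLU $\phi_\infty(z)=\max\{\alpha z,z\}$ and its Huberized version $\phi_\beta$, defined by

$$\phi_\beta(0)=0,\qquad\phi_\beta'(z)=\min\{1,\alpha+\beta z_+\}.$$

Here $z_\pm=\max\{\pm z,0\}$. The function $\phi_\beta$ has a $\beta$-Lipschitz derivative and $\kappa=\lambda^2/(2\beta)$. It is one of the activations in Lemma 3.2 of Emmanouilidis et al. (2026a).

### 2.2 Stochastic Stability

Let $\mathbb E_t$ denote expectation given the first $t$ batches. The $k$-step drift is

$$\mathcal D_t^{(k)}=\mathbb E_t\,L(W_{t+k})-L(W_t),\qquad\mathcal D_t=\mathcal D_t^{(1)}.$$

Iteration $t$ is *stable* if $\mathcal D_t\le0$ and *unstable* otherwise. The stabilization time is

$$T_{\rm stab}=\inf\{t:\mathcal D_{t'}\le0\text{ for all }t'\ge t\}.$$

The *lower density* of a set $\mathcal T$ of iterations is $\liminf_{T\to\infty}|\mathcal T\cap[0,T)|/T$.

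### 2.3 The Hard Dataset

The dataset $\mathsf S_{n,\gamma}$ has $K=2$. It contains unit vectors $x_1,x_2$ with labels $1,2$ and

$$\langle x_1,x_2\rangle=s=1-\varepsilon,\qquad\varepsilon=\frac{2\gamma^2}{2-\gamma^2}.\tag{1}$$

The other $n-2$ samples are copies of a unit vector $x_0\perp x_1,x_2$ with label $1$. Assumption 2.1 holds with $w_1^*=-w_2^*=\frac\gamma2\big(\frac{x_1-x_2}\varepsilon+x_0\big)$. The dataset does not depend on the stepsize, width, initialization or activation.

## 3 Limits of Stabilization

### 3.1 An Unstable Regime That Never Ends

**Theorem 3.1.** Let $\phi=\phi_\infty$ and $1\le b<n$, and put $\nu=(1-1/n)^{b-1}\in[1/e,1]$. Suppose that

$$\nu\alpha\lambda\ge2\gamma^2(1+5\lambda).\tag{2}$$

For every $\eta>0$, width $m$, signs $(a_r)$ and initialization $W_0$, SGD on $\mathsf S_{n,\gamma}$ almost surely satisfies the following.

1. **The loss converges.** All limit points of $\eta tL(W_t)$ lie in $[\gamma^{-2},\gamma^{-2}+2]$.
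2. **The dynamics never stabilize.** The unstable iterations have positive lower density. In particular, $T_{\rm stab}=\infty$.

Every slope $\alpha\in(0,1)$ satisfies (2) once the margin is small enough. For example, $\alpha=0.01$ and $b=1$ allow all $\gamma\le0.028$.

The proof shows that each neuron becomes active on one of $x_1,x_2$, while its preactivation on the other converges to the kink. When all neurons are at the kink and $b=1$, the gradient lowers the expected loss by about $\gamma^2\eta L^2$. For small $\lambda$, random crossings of the kink raise it by about $\frac\lambda2\eta L^2$. The two terms have the same order in $\eta$ and $L$, so neither a smaller stepsize nor longer training changes their balance. For a smooth activation the second term has order $L^3$ and eventually becomes negligible.

### 3.2 The Stable Regime without Smoothness

The next result is a converse that holds for all separable data and any number of classes.

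**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold and fix $k\ge1$. Put $\varsigma=\min\{1,\sqrt{n/(kb)}\}$ for SGD and $\varsigma=0$ for GD. Suppose that $\tilde\gamma>0$ and

$$\omega:=\tilde\gamma(\tilde\gamma-3\lambda)-\frac{\varsigma\lambda}2>0.$$

For every $\eta>0$, $W_0$ and $\delta\in(0,1)$ there is a deterministic $T_0$ such that, with probability at least $1-\delta$,

$$\mathcal D_t^{(k)}<0\quad\text{and}\quad L(W_t)\le\frac{10}{\omega\eta t}\qquad\text{for all }t\ge T_0.$$

The time $T_0$ depends on $\phi$ only through $\alpha$ and $\kappa$.

Taking $k=1$ locates the threshold.

**Corollary 3.3 (Sharp threshold).** Let $\phi=\phi_\infty$, $b=1$ and $\gamma\le1/14$. The following hold for every stepsize, width and initialization.

1. If $\lambda\le2\gamma^2(1-14\gamma)$, then $T_{\rm stab}<\infty$ almost surely on every dataset with margin $\gamma$.
2. If $2\gamma^2(1+14\gamma)\le\lambda\le1-13\gamma^2$, then $T_{\rm stab}=\infty$ almost surely on the two-point dataset $\mathsf S_{2,\gamma}$.

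The slope condition $\tilde\gamma>0$ of the smooth theory allows $\lambda$ to be of order $\gamma$. Without smoothness, worst-case stabilization requires order $\gamma^2$.

### 3.3 The Role of Minibatch Noise

We now consider the range between these two scales:

$$40\gamma^2\le\lambda\le\gamma/10,\qquad1\le b<n.\tag{3}$$

It implies both (2) and $\tilde\gamma>0$.

**Theorem 3.4.** Let (3) hold, let $\phi=\phi_\infty$, and put $k_*=n\lambda^2/(b\gamma^4)$. For every stepsize, width and initialization, the following hold almost surely.

1. **GD and long horizons are stable.** On every dataset with margin $\gamma$, GD has $T_{\rm stab}<\infty$. For each $k\ge12k_*$, SGD has $\mathcal D_t^{(k)}<0$ for all large $t$.
2. **Short horizons are unstable.** For SGD on $\mathsf S_{n,\gamma}$ and each integer $k\in[n/b,\,k_*/64]$, the set $\{t:\mathcal D_t^{(k)}>0\}$ has positive lower density.
3. **Instability is frequent.** For SGD on $\mathsf S_{n,\gamma}$ with $b=1$, $W_0=0$ and a fixed value of $\phi'(0)$, the unstable iterations have lower density at least $\gamma^2/5$.

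The Lyapunov criterion can therefore be repaired by measuring the drift over order $k_*$ steps, and this order is necessary. When $\lambda\asymp\gamma$, the required horizon is of order $\gamma^{-2}$ passes over the data.

### 3.4 Stabilization Time for Smooth Activations

Under (3), the activation $\phi_\beta$ satisfies all assumptions of Emmanouilidis et al. (2026a,b), so SGD does stabilize. We determine when.

**Theorem 3.5.** Let (3) hold, and fix any stepsize, width, signs and initialization.

1. **Upper bound.** Let Assumptions 2.1 and 2.2 hold, and let $\phi'$ be $\beta$-Lipschitz. For each $\delta\in(0,1)$ there is a $T_0$, depending on $\phi$ only through $\alpha$ and $\kappa$, such that with probability at least $1-\delta$,
$$T_{\rm stab}\le T_0+63\,\frac{\beta n}{b\gamma^4}.$$
2. **Lower bound.** For $\phi=\phi_\beta$ on $\mathsf S_{n,\gamma}$,
$$\lim_{\beta\to\infty}\mathbb P\Big(T_{\rm stab}\ge\frac1{600}\,\frac{\beta n}{b\gamma^4}\Big)=1.$$

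The dependence on $\beta$, $n$, $b$ and $\gamma$ in the earlier bounds is thus jointly optimal for large $\beta$. No fixed stepsize changes the leading term by more than an absolute constant.

By Theorem 3.2, the last unstable iterate in part 2 has loss $O\big(b\gamma^2/(\eta\beta n)\big)$ with probability tending to one. Hence the level $\tilde L_{NN}$ is also optimal up to an absolute constant, even if stability is required only at iterates that SGD visits.

## 4 Conclusion

For leaky ReLU networks, convergence of SGD does not imply eventual Lyapunov stability. The two separate at $1-\alpha\approx2\gamma^2$, in a range where GD still stabilizes. Smoothing the activation or lengthening the drift horizon restores stability, and we have determined the cost of each.

Our lower bounds are worst-case over datasets, the density in Theorem 3.1 is not estimated, and the lower bound in Theorem 3.5 is asymptotic in $\beta$. It remains open to characterize the individual datasets on which SGD stabilizes, and to treat a trained output layer.

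## References

- A. Andreyev and P. Beneventano (2025). Edge of stochastic stability: Revisiting the edge of stability for SGD. arXiv preprint.
- A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz (2018). SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*.
- Y. Cai, J. Wu, S. Mei, M. Lindsey and P. Bartlett (2024). Large stepsize gradient descent for non-homogeneous two-layer networks: Margin improvement and fast optimization. *NeurIPS*.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*.
- M. Crawshaw and M. Liu (2026). Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471.
- K. Emmanouilidis, L. MacDonald, S. Tarmoun and R. Vidal (2026a). Convergence of large-stepsize SGD for the cross-entropy loss via stochastic Lyapunov stability. arXiv:2606.30930.
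- K. Emmanouilidis, Z. Xu, S. Tarmoun, L. MacDonald and R. Vidal (2026b). SGD with large learning rates: General analysis & improved rates. arXiv:2611.32762.
- K. Lyu and J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- S. Meyn and R. Tweedie (1994). State-dependent criteria for convergence of Markov chains. *Annals of Applied Probability*.
- Q. Nguyen, R. Yadav, P. Mody and M. Schmidt (2026). A minimal ReLU classifier on non-linearly separable data: Convergence and implicit bias at and beyond the edge of stability. arXiv:2610.23007.
- S. Schechtman and N. Schreuder (2025). The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668.
- N. Z. Shor (1985). *Minimization Methods for Non-Differentiable Functions*. Springer.
- G. Smorodinsky, S. Gimpelson and I. Safran (2026). On the rate of convergence of GD in non-linear neural networks: An adversarial robustness perspective. arXiv:2603.02095.
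- H. Wen, K. Wen and J. Teng (2026). Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459.
- J. Wu, P. Bartlett, M. Telgarsky and B. Yu (2024). Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*.

# Supplemental Material

## A Additional Related Work

**Transition times.** Crawshaw and Liu (2026) and Wen et al. (2026) prove sharp transition-time bounds for GD on linear logistic regression. Our $T_{\rm stab}$ is the stochastic analogue of the exact transition time of Wen et al. Andreyev and Beneventano (2025) distinguish oscillations caused by noise from those caused by curvature. The instability studied here comes from noise acting at a kink, and it persists although the noise tends to zero.

**Nonsmooth networks.** Brutzkus et al. (2018) prove a perceptron-type guarantee for binary leaky ReLU networks with the hinge loss. Schechtman and Schreuder (2025), extending Lyu and Li (2020), show that normalized SGD iterates approach the critical set of the margin, provided the normalized margin stays bounded away from zero. They do not determine the sign of the loss drift.

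Smorodinsky et al. (2026) analyze GD for two ReLU neurons on two points, the instance closest to ours, and study the rate of margin convergence. Nguyen et al. (2026) study a minimal ReLU model on data that are not linearly separable.

**Techniques.** It is classical that a subgradient step need not descend (Shor, 1985). Our task is to show that SGD keeps visiting such points from every initialization, and to find the exact threshold. Multi-step drift criteria are standard for Markov chains (Meyn and Tweedie, 1994). Inequality (B.2) and the argument for Lemma B.1 are from Emmanouilidis et al. (2026a), building on Wu et al. (2024) and Cai et al. (2024). We include that argument to confirm that it needs no differentiability.

## B Proofs for the Stable Regime

### B.1 Notation

Put $\ell_i=-\ln p_{iy_i}$, $g_i=1-p_{iy_i}$, $G=\frac1n\sum_ig_i$ and $c_{irj}=\phi'(\langle x_i,w_{rj}\rangle)$. Then

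$$|\rho_{ij}|\le g_i\le nG,\qquad\sum_j(\pm\rho_{ij})_+=g_i,\qquad\|\rho_i\|^2\le2g_i^2.\tag{B.1}$$

We have $G\le L$. If $L\le1/n$, then all $\ell_i\le1$, so $G\ge L/2$.

For $c,c'\in[\alpha,1]$ and $j\ne y_i$,

$$c\langle x_i,w^*_{y_i}\rangle-c'\langle x_i,w_j^*\rangle=c\langle x_i,w_{y_i}^*-w_j^*\rangle+(c-c')\langle x_i,w_j^*\rangle\ge\tilde\gamma.\tag{B.2}$$

Finally, if every logit moves by at most $x$, then each of $\rho_{ij}$, $g_i$ and $\ell_i$ is multiplied by a factor in $[e^{-2x},e^{2x}]$.

### B.2 Preparatory Lemmas

**Lemma B.1.** Suppose $\tilde\gamma>0$, and put $\theta=(\ln T+2\kappa+\eta)/\tilde\gamma$. Then

$$\sum_{t<T}\mathbb E\,L(W_t)\le K+\frac1\eta\Big(\frac{\|W_0\|_F^2}m+\theta^2\Big).$$

*Proof.* Let $U=(\theta a_rw_j^*)_{r,j}$ and $\pi_{ij}=\frac1m\sum_rc_{irj}\langle x_i,w_j^*\rangle$. By (B.2), $\pi_{iy_i}-\pi_{ij}\ge\tilde\gamma$ for $j\ne y_i$. By Assumption 2.2,

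$$\frac1m\sum_ra_rc_{irj}\langle x_i,w_{rj}\rangle=z_{ij}-\kappa_{ij},\qquad|\kappa_{ij}|\le\kappa.$$

Expanding the square and using (B.1) gives

$$\frac{\|W_{t+1}-U\|_F^2-\|W_t-U\|_F^2}m\le\frac{2\eta}b\sum_{i\in\mathcal B_t}\big(\langle\rho_i,\theta\pi_i+\kappa_i-z_i\rangle+\eta g_i\big).$$

Put $\hat z_i=(\theta-\eta/\tilde\gamma)\pi_i+\kappa_i$. Since $\langle\rho_i,\pi_i\rangle\le-\tilde\gamma g_i$, the summand is at most $\langle\rho_i,\hat z_i-z_i\rangle$. The logits $\hat z_i$ have margin at least $\ln T$. Convexity of the cross-entropy in the logits therefore bounds the summand by $K/T-\ell_i$. Take expectations and sum over $t$. ∎

**Lemma B.2 (Drift bound).** Suppose $\tilde\gamma>3\lambda$. Write $G=G(W_t)$ and suppose $\xi:=\eta nkG\le1/100$.

1. For $t\le t'\le t+k$, we have $|1/L(W_{t'})-1/L(W_t)|\le5\eta nk$.
2. We have $\mathcal D_t^{(k)}\le-\eta kG^2(\omega-31\xi)$.
3. If $k=1$, $b\le n$ and $\phi'$ is $\beta$-Lipschitz, then $\mathcal D_t\le-\eta G^2\big(\tilde\gamma^2-(\beta/b+16)\xi\big)$.

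*Proof.* Quantities without a time index are evaluated at time $t$. Let $\sum'$ run over the $kb$ indices drawn in the next $k$ steps. Put $\Xi=\frac\eta b\sum'g_i$, so that $\Xi\le\xi$ and $\mathbb E_t\Xi=\eta kG$.

By induction over these steps, each $w_{rj}$, and hence each logit, moves by at most $2\Xi$. Indeed, while this holds, the relative change in each $\rho_{ij}$, $g_i$ and $\ell_i$ is at most $e^{4\xi}-1\le5\xi\le1$. This also proves part 1.

*Expansion in the logits.* Let $\delta_i$ be the total change of $z_i$. The second derivative of $\ell_i$ in direction $\delta_i$ is the variance of $\delta_i$ under the softmax distribution. Centering at $\delta_{iy_i}$ bounds this variance by $8g_i\|\delta_i\|_\infty^2$ along the whole segment. Hence

$$\mathcal D_t^{(k)}\le\frac1n\sum_{i,j}\rho_{ij}\,\mathbb E_t\delta_{ij}+16\xi\,\eta kG^2.\tag{B.3}$$

*Displacement of the weights.* Define

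$$V_{rj}=\frac1n\sum_i\rho_{ij}c_{irj}x_i,\qquad G_j=\frac1n\sum_i|\rho_{ij}|,\qquad P^2=\frac1m\sum_{r,j}\|V_{rj}\|^2.$$

By (B.1), $G_j\le G$ and $\sum_jG_j^2\le2G^2$. By (B.2), $-\sum_j\langle V_{rj},w_j^*\rangle\ge\tilde\gamma G$ for each $r$. Therefore $\tilde\gamma G\le P\le\sqrt2G$.

Write the displacement of $w_{rj}$ as $-a_r(F_{rj}+F'_{rj})$, where $F_{rj}=\frac\eta b\sum'\rho_{ij}c_{irj}x_i$. Slopes change by at most $\lambda$, so

$$\mathbb E_tF_{rj}=\eta kV_{rj},\qquad\mathbb E_t\|F'_{rj}\|\le(\lambda+5\xi)\eta kG_j.$$

Let $d_{irj}$ be the change of $\langle x_i,w_{rj}\rangle$. The corresponding activation changes by $c_{irj}d_{irj}+\mathcal R_{irj}$, where convexity gives

$$0\le\mathcal R_{irj}\le(1-c_{irj})(d_{irj})_++(c_{irj}-\alpha)(d_{irj})_-.$$

Consequently,

$$\frac1n\sum_{i,j}\rho_{ij}\delta_{ij}\le-\frac1m\sum_{r,j}\langle V_{rj},F_{rj}+F'_{rj}\rangle+\frac1{nm}\sum_{i,r,j}(a_r\rho_{ij})_+\mathcal R_{irj}.\tag{B.4}$$

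By Cauchy–Schwarz, the first term on the right has expectation at most $-\eta k(P^2-\sqrt2\lambda GP-10\xi G^2)$.

*The kink term.* Put $X=\langle x_i,F_{rj}\rangle$. We have $\mathbb E_t|X|\le\eta kG$ and $\operatorname{Var}_tX\le\eta^2knG^2/b$. For GD the variance is zero. Using also $\mathbb E_t|X|\le|\mathbb E_tX|+\sqrt{\operatorname{Var}_tX}$, we get

$$\max\{\mathbb E_tX_+,\mathbb E_tX_-\}=\tfrac12\big(\mathbb E_t|X|+|\mathbb E_tX|\big)\le\eta k\big(\|V_{rj}\|+\tfrac\varsigma2G\big).$$

It follows that

$$\mathbb E_t\mathcal R_{irj}\le\lambda\eta k\big(\|V_{rj}\|+(\tfrac\varsigma2+\lambda+5\xi)G\big).$$

By (B.1) and $\frac1m\sum_r\max_j\|V_{rj}\|\le P$, the second term in (B.4) has expectation at most $\lambda\eta kG\big(P+(\frac\varsigma2+\lambda+5\xi)G\big)$. Altogether,

$$\mathcal D_t^{(k)}\le-\eta k\Big(P^2-(1+\sqrt2)\lambda GP-\lambda^2G^2-\frac{\varsigma\lambda}2G^2-31\xi G^2\Big).$$

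Since $P\ge\tilde\gamma G\ge3\lambda G$, the first three terms in the bracket sum to at least $P(P-3\lambda G)\ge\tilde\gamma(\tilde\gamma-3\lambda)G^2$. This proves part 2.

For part 3, we have $F'_{rj}=0$ and $\mathcal R_{irj}\le\beta\Xi^2/2$. Also $\mathbb E_t\Xi^2\le\eta^2G^2(1+n/b)\le2\eta^2G^2n/b$. Substitute these bounds in (B.3) and (B.4). ∎

### Proof of Theorem 3.2

The hypotheses imply $\tilde\gamma>3\lambda$ and $\omega\le1$. Put $\bar L=\min\{1/n,\omega/(100\eta nk)\}$. If $L(W_t)\le\bar L$, then Lemma B.2 gives $\mathcal D_t^{(k)}\le-\omega\eta kL(W_t)^2/8$. Jensen's inequality then yields

$$\mathbb E_t\frac1{L(W_{t+k})}\ge\frac1{L(W_t)}+\frac{\omega\eta k}8.$$

For $x>0$, let $t_1$ be the first time at which $1/L(W_t)\ge1/\bar L+x$. It is almost surely finite by Lemma B.1. Consider $Y_j=1/L(W_{t_1+jk})$, stopped when it first falls below $1/\bar L$. Its martingale part has increments bounded by $10\eta nk$.

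By Azuma's inequality and a union bound over $j$, we can choose $x$ so that, with probability at least $1-\delta/2$, this martingale exceeds $-x-\omega\eta kj/72$ for every $j$. On that event the process is never stopped, and

$$Y_j\ge1/\bar L+\omega\eta kj/9\qquad\text{for all }j.$$

Lemma B.1 and Markov's inequality give a deterministic $T_1$ with $\mathbb P(t_1\le T_1)\ge1-\delta/2$. On both events, part 1 of Lemma B.2 gives

$$1/L(W_t)\ge\omega\eta(t-T_1-k)/9-5\eta nk\qquad(t\ge T_1).$$

For $t$ beyond some $T_0$, the right side exceeds both $\omega\eta t/10$ and $1/\bar L$. All these choices depend on $\phi$ only through $\alpha$ and $\kappa$. ∎

### Proof of Theorem 3.4(1) and Theorem 3.5(1)

Under (3), $\tilde\gamma\ge0.8\gamma$ and $\tilde\gamma(\tilde\gamma-3\lambda)\ge0.4\gamma^2$. Hence $\omega\ge\gamma^2/4$ for GD, and also for SGD when $k\ge12k_*$. Since $\delta$ is arbitrary, Theorem 3.2 proves Theorem 3.4(1).

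With $k=\lceil12k_*\rceil$, it also gives $L(W_t)\le40/(\gamma^2\eta t)$ for all $t\ge T_0$, with probability at least $1-\delta$. By part 3 of Lemma B.2, iteration $t$ is stable whenever $\eta nL(W_t)(\beta/b+100)\le0.64\gamma^2$. This holds once $t\ge T_0$ and $t\ge63n(\beta/b+100)/\gamma^4$. Enlarging $T_0$ proves Theorem 3.5(1). ∎

## C Proofs for the Lower Bounds

### C.1 Notation

We work on $\mathsf S_{n,\gamma}$ under (2). If $n=2$, all terms with index $0$ are omitted. Condition (2) gives $\gamma^2(1+5\lambda)\le\lambda$, which by (1) is equivalent to $\varepsilon(2+9\lambda)\le2\gamma^2(1+5\lambda)$. Therefore

$$\nu\alpha\lambda\ge\varepsilon(2+9\lambda),\quad\text{and hence}\quad\lambda>2\varepsilon,\quad\varepsilon<\tfrac18,\quad\alpha<s^2,\quad\alpha(s-\alpha)>\varepsilon.\tag{C.1}$$

Put $\sigma=1-s^2=2\varepsilon-\varepsilon^2$ and $q=b/n$. The letters $c,C$ denote positive constants that do not depend on time or on $\beta$.

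Let $(u_r,v_r)=(w_{r1},w_{r2})$ if $a_r=1$, and $(u_r,v_r)=(w_{r2},w_{r1})$ otherwise. The difference of the two logits is

$$f(x)=\frac1m\sum_r\big(\phi(\langle u_r,x\rangle)-\phi(\langle v_r,x\rangle)\big).$$

The margins are $M_1=f(x_1)$, $M_2=-f(x_2)$ and $M_0=f(x_0)$, and $g_i=(1+e^{M_i})^{-1}$. Let $N_i$ count the occurrences of $x_i$ in the current batch, and put

$$h_i=\eta g_iN_i/b,\qquad\mu_i=\mathbb E_th_i.$$

Thus $\mu_i=\eta g_i/n$ for $i=1,2$, $\mu_0=\eta g_0(n-2)/n$, and $h_i\le n\mu_i$. Write $\mu=\mu_1+\mu_2$.

Each neuron has two preactivations $A$ and $B$:

- A *type 1* neuron is some $u_r$, with $A=\langle u_r,x_1\rangle$ and $B=\langle u_r,x_2\rangle$.
- A *type 2* neuron is some $v_r$, with $A=\langle v_r,x_2\rangle$ and $B=\langle v_r,x_1\rangle$.

Put $Z=A-sB$, $c_A=\phi'(A)$ and $c_B=\phi'(B)$. Let $[\,\cdot\,]_j$ denote the average over neurons of type $j$. Then

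$$M_1=[\phi(A)]_1-[\phi(B)]_2,\qquad M_2=[\phi(A)]_2-[\phi(B)]_1.$$

For type 1, the one-step increments are

$$\Delta A=c_Ah_1-sc_Bh_2,\qquad\Delta B=sc_Ah_1-c_Bh_2,\qquad\Delta Z=\sigma c_Ah_1.\tag{C.2}$$

For type 2, exchange the indices $1$ and $2$. The *mean increment* is obtained by replacing $h_i$ with $\mu_i$. The *imbalance* is

$$I=M_1-M_2=[\phi(A)+\phi(B)]_1-[\phi(A)+\phi(B)]_2.$$

Finally, define

$$Q_i=[Z]_i-\ln(\sigma\eta t/n)\quad(i=1,2),\qquad Q_0=M_0-\ln\big(\eta t(n-2)/n\big).$$

### C.2 Preparatory Lemmas

**Lemma C.1 (Barrier).** Let $(X_t)_{t_0\le t\le t_1}$ be a real sequence, with $t_1\le\infty$. Let $x\in\mathbb R$, $\epsilon\ge0$ and $d_t\ge0$. Suppose that $X_{t+1}\le X_t+\epsilon$ for all $t$, and that

$$X_{t'}\le X_t-\sum_{t\le j<t'}d_j+\epsilon\qquad\text{whenever }X_j>x\text{ on }[t,t').$$

Then $X_t\le\max\{X_{t_0},x\}+2\epsilon$ for all $t$. If $t_1=\infty$ and $\sum d_t=\infty$, then $\limsup X_t\le x+2\epsilon$.

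*Proof.* Apply the hypothesis from just after the last earlier time with $X_j\le x$, or from $t_0$ if there is none. If $\sum d_t=\infty$, the sequence cannot stay above $x$ forever, so we may restart at a time with $X_t\le x$. ∎

**Lemma C.2.** Let $\phi=\phi_\infty$. Almost surely, $\sum_t\mu=\infty$, $\sum_t\mu^2<\infty$, and $A-B\to\infty$ for every neuron.

*Proof.* Put $h=h_1+h_2\le\eta$, and let $H_t$ be its sum over the first $t$ steps. If $H_t$ stayed bounded, then $g_1$ would have a positive limit. Since $x_1$ is drawn infinitely often, this would force $H_t\to\infty$. So $H_t\to\infty$ almost surely, and the conditional Borel–Cantelli lemma gives $\sum\mu=\infty$.

By (C.2), $\Delta(A-B)\ge\alpha\varepsilon h$. Hence $A-B\to\infty$ and

$$M_1+M_2\ge c_1H_t-C,\qquad c_1=2\alpha^2\varepsilon<1.\tag{C.3}$$

For $x,x'\ge0$ we have $\alpha x-x'\le\phi(z+x-x')-\phi(z)\le x-\alpha x'$. Applied to (C.2), this gives

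$$-4(h_2-\alpha^2sh_1)\le\Delta I\le4(h_1-\alpha^2sh_2).$$

Moreover, $\mu_1/\mu_2\le e^{-M_1}+e^{-I}$, and $2M_1\ge I-C$ by (C.3). By symmetry, there is a constant $I_*$ such that $I\,\mathbb E_t\Delta I\le0$ whenever $|I|\ge I_*$.

Let $R_t=\cosh(\theta I_t)e^{-\theta c_1H_t}$. The first two derivatives of $\ln\cosh(\theta x)$ are bounded in absolute value by $\min\{\theta,\theta^2|x|\}$ and $\theta^2$. Therefore

$$|\Delta\ln R|\le5\theta h,\qquad\mathbb E_t\Delta\ln R\le(4\theta^2I_*+8\theta^2\eta-\theta c_1)\mu.$$

For small enough $\theta\le1/2$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E_tR_{t+1}\le(1-\theta c_1\mu/2)R_t$. Thus $\sum_t\mu R_t<\infty$ almost surely. By (C.3),

$$R_t\ge c\,e^{-2\theta\min\{M_1,M_2\}}\ge c\max\{g_1,g_2\}.$$

Hence $\sum\mu^2<\infty$. ∎

### C.3 Convergence to the Kink

**Lemma C.3.** Let $\phi=\phi_\infty$. Almost surely, every neuron satisfies $Z\to\infty$ and $B\to0$. Also $Q_i\to0$ and $\sigma t\mu_i\to1$ for $i=1,2$. Finally, $\langle u_r,x_0\rangle\to\infty$ for all $r$, and $\liminf Q_0\ge0$.

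*Proof.* By Lemma C.2 and $h_i\le n\mu_i$, the martingale parts of all the $A$, $B$ and $Z$ converge almost surely. Fix such a path, and allow constants to depend on it.

Over any interval $[t,t')$, each of these variables changes by the sum of its mean increments plus $o(1)$. Here $o(1)$ refers to $t\to\infty$, uniformly in $t'$. Single increments are also $o(1)$, so Lemma C.1 can be used with arbitrarily small $\epsilon$.

Since $\mu\to0$, both margins tend to infinity and $\mu_2/\mu_1=e^{I+o(1)}$. Eventually $A>B$, so $c_A\ge c_B$. Write $\Lambda_i$ for the sum of $\mu_i$ over the interval under consideration.

*Step 1: the imbalance is bounded.* Fix $\theta\in(\alpha/s,s)$ and suppose $\mu_2\le\theta\mu_1$ on $[t,t')$. For type 1, the mean increments of $A$ and $B$ are at least $\alpha(1-s\theta)\mu_1$ and $\alpha(s-\theta)\mu_1$. For type 2, they are at most $(\theta-s\alpha)\mu_1$ and $(s\theta-\alpha)\mu_1$. All four bounds are positive, so

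$$I_{t'}-I_t\ge(1+s)\big(\alpha^2(1-\theta)-(\theta-\alpha)\big)\Lambda_1-o(1).$$

At $\theta=\alpha/s$ the bracket equals $\frac\alpha s\big(\alpha(s-\alpha)-\varepsilon\big)$, which is positive by (C.1). Choose $\theta>\alpha/s$ so that it remains positive. Note that $\mu_1\ge\mu/2$ on such intervals.

Lemma C.1, applied to $-I$ at a level strictly between $-\ln\theta$ and $-\ln(\alpha/s)$, gives $\liminf\mu_2/\mu_1>\alpha/s$. By symmetry, $I$ is bounded and eventually

$$s\mu_1-\alpha\mu_2\ge c\mu,\qquad s\mu_2-\alpha\mu_1\ge c\mu.\tag{C.4}$$

*Step 2: a dichotomy.* Call a neuron *active* if $A>0$ eventually and $\liminf B\ge0$. We show that every neuron with $\limsup A>0$ is active.

Take a type 1 neuron with $A>x>0$ infinitely often. At late times, $0<A<x$ implies $B<0$. The mean increment of $A$ is then $\mu_1-s\alpha\mu_2>0$. Apply Lemma C.1 to $-A$, from a late time with $A>x$ up to the first time with $A\le0$. It shows that the latter time does not exist.

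From then on, the mean increment of $B$ is at least $c\mu$ whenever $B<0$, by (C.4). Lemma C.1 gives $\liminf B\ge0$.

*Step 3: all neurons are active.* Suppose a type 1 neuron has $\limsup A\le0$. Then $B\to-\infty$, so the mean increment of $A$ is eventually at least $\alpha(\mu_1-s\mu_2)$. With sums over $[0,t)$, this gives $\Lambda_1\le s\Lambda_2+C$. Since $\Lambda_1+\Lambda_2\to\infty$, we get $\Lambda_2-\Lambda_1\to\infty$.

The symmetric inequality therefore fails, and every type 2 neuron is active. Each of them satisfies $\phi(A)+\phi(B)\ge Z-o(1)\ge\sigma\Lambda_2-C$.

The sequence $Y_t=s\Lambda_1-\Lambda_2$ tends to $-\infty$, so it attains its running minimum at arbitrarily late times. For any type 1 neuron, the mean increment of $B$ is at most $\Delta Y$ while $B>0$. Going back to the last time with $B\le0$, or to time $0$, shows that $B\le C$ at these running minima. There we also have $A=Z+sB\le\sigma\Lambda_1+C$.

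Along these times, $I\le\sigma(\Lambda_1-\Lambda_2)+C\to-\infty$, which contradicts Step 1. Type 2 is symmetric.

*Step 4: $B\to0$.* Now $c_A=1$ eventually, and $\phi(A)+\phi(B)=Z+(1+s)B+o(1)$. Fix $\theta\in(s,1)$ and suppose $\mu_2\le\theta\mu_1$ on $[t,t')$. Over this interval:

- $[Z]_1-[Z]_2$ increases by at least $\sigma(1-\theta)\Lambda_1-o(1)$.
- Each type 1 value of $B$ decreases by at most $(\theta-s)\Lambda_1+o(1)$.
- Each type 2 value of $B$ has negative mean increment while positive. By Lemma C.1 and $\liminf B\ge0$, it increases by at most $o(1)$.

Thus

$$I_{t'}-I_t\ge\big(\sigma(1-\theta)-(1+s)(\theta-s)\big)\Lambda_1-o(1),$$

and the coefficient is positive for $\theta$ close to $s$. As in Step 1, eventually $\mu_2-s\mu_1\ge c\mu$ and $\mu_1-s\mu_2\ge c\mu$. Every $B$ then has mean increment at most $-c\mu$ while positive. Hence $B\to0$.

*Step 5: rates.* For $i=1,2$ we now have $M_i=[Z]_i+o(1)$, so $\sigma t\mu_i=e^{-Q_i+o(1)}$. The mean increment of $Q_i$ is

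$$\sigma\mu_i-\ln(1+1/t)=t^{-1}\big(e^{-Q_i+o(1)}-1+o(1)\big).$$

Lemma C.1, applied to $\pm Q_i$ at any positive level, gives $Q_i\to0$. Hence $\sigma t\mu_i\to1$ and $Z\to\infty$.

The argument at the start of Lemma C.2 also gives $\sum h_0=\infty$. Thus $\langle u_r,x_0\rangle\to\infty$ and $M_0\to\infty$. Eventually $\Delta M_0\ge h_0$, so $\Delta e^{M_0}\ge(1-o(1))\eta N_0/b$. The law of large numbers gives $\liminf Q_0\ge0$. ∎

### C.4 Uniformity in the Smoothness

For small $\zeta>0$, let $\mathcal G_t(\zeta)$ be the event that, at time $t$,

- every neuron has $Z>2$ and $|B|<\zeta$;
- $|Q_1|,|Q_2|<\zeta$ and $Q_0>-\zeta$;
- $\langle u_r,x_0\rangle>1$ for all $r$.

Let $\phi=\phi_\beta$ with $1/\zeta\le\beta\le\infty$. On $\mathcal G_t(\zeta)$ we have $c_A=1$ and $|M_i-[Z]_i|\le2\max|B|+1/\beta$ for $i=1,2$. Therefore

$$|\ln(\sigma t\mu_i)+Q_i|\le2\max|B|+\frac1\beta+\frac Ct\quad(i=1,2),\qquad|\ln(t\mu_0)+Q_0|\le\frac Ct.\tag{C.5}$$

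For small $\zeta$ and large $t$, it follows that all $h_i\le C/t$. Since $1-s=\varepsilon$, $s-\alpha>\varepsilon$ and $\sigma<2\varepsilon$, it also follows that

$$\operatorname{sign}(B)\,\mathbb E_t\Delta B\le-\frac1{4t}\qquad\text{whenever }B\notin[0,\lambda/\beta].\tag{C.6}$$

**Lemma C.4.** Fix a sufficiently small $\zeta$. If $\beta_l\to\infty$ and $T_l\to\infty$, then SGD with activation $\phi_{\beta_l}$ satisfies

$$\mathbb P\big(\mathcal G_t(\zeta)\text{ for all }t\ge T_l\big)\to1.$$

*Proof.* It suffices to prove this along a further subsequence of any subsequence. There are countably many finite batch histories. By a diagonal argument, we may assume that all slopes used after each history converge as $l\to\infty$.

Since $\phi_\beta\to\phi_\infty$ uniformly, induction shows that $W_t$ converges for every history. The limit is SGD with $\phi_\infty$ and a subgradient rule that depends on the past, so Lemma C.3 applies to it.

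Fix $\delta>0$. For large $t_0$, the limit process satisfies $\mathcal G_{t_0}(\zeta/20)$ with probability above $1-\delta$. The defining inequalities are strict, so the same holds for all large $l$.

Let $t_1\ge t_0$ be the first time at which $\mathcal G_t(\zeta)$ fails, and put $\epsilon=\zeta/100$. Before $t_1$, all $h_i\le C/t$. Choose $t_0$ large enough, independently of $l$, that single increments are at most $\epsilon$. By Doob's $L^2$ inequality, we may also assume that the martingale parts of all $B$, $Q_1$, $Q_2$ and $\sum h_0$ oscillate by at most $\epsilon$ on $[t_0,t_1]$, except with probability $\delta$.

On these events, take $1/\beta_l\le\zeta/20$ and apply Lemma C.1 on $[t_0,t_1]$ three times.

- By (C.6), every $|B|\le\zeta/20+2\epsilon<\zeta/10$.
- The first error bound in (C.5) is then at most $\zeta/3$. So $Q_i$ and its mean increment have opposite signs when $|Q_i|>\zeta/2$. Hence $|Q_i|<\zeta$ for $i=1,2$.
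- We have $\Delta Q_0\ge h_0-1/t$, and $\mu_0\ge1/t$ when $Q_0<-\zeta/2$. Hence $Q_0>-\zeta$.

The variables $Z$ and $\langle u_r,x_0\rangle$ never decrease. Thus $\mathcal G_{t_1}(\zeta)$ would hold if $t_1$ were finite. So $t_1=\infty$ with probability at least $1-2\delta$. ∎

### C.5 Positive Drift at the Kink

We treat three cases together. Put $\tau_t=n/(b\sigma t)$.

- **(a)** $\beta=\infty$ and $k=1$.
- **(b)** $\beta=\infty$, (3) holds, and $n/b\le k\le k_*/64$.
- **(c)** $\beta<\infty$, (3) holds, $k=1$, and $\beta\tau_t\ge132\varepsilon$.

Under (3) we have $\gamma\le1/400$, $\gamma^2\le\varepsilon\le1.01\gamma^2$, $\lambda\ge33\varepsilon$ and $\lambda^2\le\varepsilon/100$. In case (c), large $t$ forces $\beta\ge1/\zeta$.

Fix an integer $J\ge0$ and a large time $t$ at which $\mathcal G_t(\zeta)$ holds. Each step moves the state by $O(1/t)$. So $\mathcal G(2\zeta)$ holds for the next $J+k$ steps, whichever batches are drawn. Freeze $\tau=\tau_t$ and give each neuron the rescaled position

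$$y=(B-\lambda/\beta)/\tau.$$

By (C.2) and (C.5), during these steps a type 1 neuron moves by

$$\Delta y=sN_1-(1-\chi(y))N_2+O(\zeta),\qquad\chi(y)=1-\phi'(B).\tag{C.7}$$

Type 2 is symmetric. Constants in $O(\zeta)$ depend only on $\alpha,\gamma,n,b,k$.

We have $\chi(y)=0$ for $y>0$, $\chi(y)=\min\{\lambda,\beta\tau|y|\}$ for $y<0$, and $\chi(0)\in[0,\lambda]$. Let $\psi$ be the convex, 1-Lipschitz function with $\psi(0)=0$ and $\psi'=\varepsilon-\chi$. For $\beta=\infty$,

$$\psi(y)=\varepsilon y_++(\lambda-\varepsilon)y_-.$$

For $t'\in[t,t+J]$, define for each neuron

$$\Gamma=\frac{\mathbb E_{t'}\psi(y_{t'+k})-\psi(y_{t'})}{qk}.$$

Finally, put $y_*=3\varepsilon/(\beta\tau)$. It equals $0$ in cases (a) and (b), and is at most $1/44$ in case (c).

**Lemma C.5.** We have

$$\eta\mathcal D_{t'}^{(k)}\ge kq^2\tau^2\big([\Gamma]_1+[\Gamma]_2-4\varepsilon-6\varepsilon^2-O(\zeta)\big).\tag{C.8}$$

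If $\zeta$ is small enough and every neuron has $y_{t'}\in[-y_*-3\varepsilon,\lambda]$, then $\mathcal D_{t'}^{(k)}>0$.

*Proof.* Convexity of $M\mapsto\ln(1+e^{-M})$ gives

$$\eta\mathcal D_{t'}^{(k)}\ge-\sum_{i=0}^2\mu_{i,t'}\,\mathbb E_{t'}(M_{i,t'+k}-M_{i,t'}).$$

For $i=1,2$ we have $\mu_i=q\tau(1+O(\zeta))$, and $M_i$ changes by $O(\tau)$. Up to an additive constant,

$$M_1+M_2=[Z-\tau\psi(y)]_1+[Z-\tau\psi(y)]_2.$$

Each $Z$ has expected change $\sigma\tau qk(1+O(\zeta))$.

For $i=0$, we have $\Delta M_0\le2h_0$, and $\mu_0$ is nonincreasing. By (C.5) and $1/t=\sigma q\tau$, this term is at least $-2k\sigma^2q^2\tau^2(1+O(\zeta))$. Since $\sigma+\sigma^2\le2\varepsilon+3\varepsilon^2$, inequality (C.8) follows.

It remains to show $\Gamma\ge2\varepsilon+4\varepsilon^2-O(\zeta)$ for every neuron in the stated interval. We consider type 1 and omit the $O(\zeta)$ errors, which is justified because $\psi$ is Lipschitz. We use

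$$\mathbb E[N_1\mathbf 1\{N_2=0\}]=\mathbb E[N_2\mathbf 1\{N_1=0\}]=\nu q.$$

*Case (a).* Here $\psi\ge0$, the starting value is $\psi(y)\le3\varepsilon\lambda$, and the neuron moves with probability at most $2q$. If $N_2=0<N_1$, it ends at or above $(1-4\varepsilon)N_1$. If $N_1=0<N_2$, it ends at or below $-\alpha N_2$. For $y>0$, this last bound uses $\chi=0$ and $y\le\lambda$. By (C.1),

$$\Gamma\ge\nu\big(\varepsilon(1-4\varepsilon)+\alpha(\lambda-\varepsilon)\big)-6\varepsilon\lambda\ge\nu\alpha\lambda-7\varepsilon\lambda\ge2\varepsilon+4\varepsilon^2.$$

*Case (b).* Let $\Sigma$ be the sum of $N_2-N_1$ over the $k$ steps. It is symmetric, with $\mathbb E\Sigma^2=2qk$. Since $qk\ge1$, we have $\mathbb E\Sigma^4\le2qk+12(qk)^2\le14(qk)^2$. Hölder's inequality gives $\mathbb E\Sigma_+\ge\frac38\sqrt{qk}$.

By (C.7), $-y_{t'+k}\ge\Sigma-\lambda-\lambda\sum N_2$. Using $\sqrt{qk}\le\lambda/(8\gamma^2)$, we obtain

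$$\Gamma\ge\frac{3(\lambda-\varepsilon)}{8\sqrt{qk}}-2\lambda^2-3\varepsilon\lambda\ge2.5\,\varepsilon.$$

*Case (c).* Write $\psi(y+d)-\psi(y)=(\varepsilon-\chi(y))d+\mathcal R(d)$, where $\mathcal R\ge0$ is convex and $\mathcal R(0)=0$. The linear term has mean $-q(\chi(y)-\varepsilon)^2\ge-q\lambda^2$. Since $s,\alpha\ge3/4$, convexity gives

$$\mathcal R(sN_1)\ge N_1\mathcal R(\tfrac34),\qquad\mathcal R(-(1-\chi)N_2)\ge N_2\mathcal R(-\tfrac34).$$

Thus

$$\Gamma\ge-\lambda^2+\nu\big(\psi(y+\tfrac34)+\psi(y-\tfrac34)-2\psi(y)\big)-O(\zeta).\tag{C.9}$$

Under (3) with $k=1$, this inequality holds for every $y$, and also for $\beta=\infty$.

In case (c) we have $|y|\le1/4$. The second difference in (C.9) equals

$$\int\big(\tfrac34-|z-y|\big)_+\psi''(z)\,dz\ge\frac14\int_{-1/4}^0\psi''(z)\,dz=\frac14\min\{\lambda,\beta\tau/4\}\ge\frac{33}4\varepsilon.$$

Since $\nu\ge1/e$, we get $\Gamma\ge3\varepsilon$. ∎

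### C.6 Recurrence of Instability

Call a batch a *letter 1* if $(N_1,N_2)=(1,0)$, and a *letter 2* if $(N_1,N_2)=(0,1)$. Both have positive probability because $b<n$. The next lemma shows that one fixed word brings all neurons to the kink at the same time.

**Lemma C.6.** Let $\zeta$ be small enough. For every $R$ there is a $J$ such that the following holds for all large $t$, in each of the cases (a)–(c). Suppose that $\mathcal G_t(\zeta)$ holds, all $|B|\le2R/t$, and the next $J$ batches repeat the word $1221$. Then $\mathcal D_{t+J}^{(k)}>0$.

*Proof.* Up to $O(\zeta)$, a letter moves a neuron either *up* by $s$ or *down* by $1-\chi(y)$. The word $1221$ acts as up, down, down, up on type 1, and as down, up, up, down on type 2.

Let $y$ be the position at the start of a word, and let $y',y''$ be the positions just before its two down moves. The net change is

$$-2\varepsilon+\chi(y')+\chi(y'')+O(\zeta).$$

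It is always at least $-2\varepsilon-O(\zeta)$. We need three further facts.

1. *If $y>3\varepsilon/2$, the change is $-2\varepsilon+O(\zeta)$.* In this case $y'$ and $y''$ are both positive.
2. *If $y<-y_*-\varepsilon/2$, the change is at least $\min\{\lambda,3\varepsilon\}-2\varepsilon-O(\zeta)>0$.* It suffices that one down move starts below $-y_*$. For type 2, $y'=y$. For type 1, either $y'>0$ and $y''=y-\varepsilon+O(\zeta)$, or $y'\le0$ and $y''\le-\alpha+O(\zeta)$.
3. *If $y\le3\varepsilon/2$, the word ends below $\lambda$.* If $y''>0$, the change is at most $\lambda-2\varepsilon+O(\zeta)$. Otherwise the last down move ends at or below $-\alpha+O(\zeta)$. At most one up move follows, and $s-\alpha=\lambda-\varepsilon$.

The interval $[-y_*-3\varepsilon,\lambda]$ is therefore invariant under the word. From outside it, each word moves the neuron toward it by at least a fixed amount and cannot jump across it.

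The initial positions are bounded uniformly in $t$ and $\beta$. So all neurons lie in the interval after a fixed number of words, and Lemma C.5 applies. ∎

**Lemma C.7.** There are $\zeta,p>0$ such that the following holds for all large $T$, whenever one of the cases (a)–(c) holds throughout $[T,2T]$. Except with probability $Ce^{-cT}$, either $\mathcal G_t(\zeta)$ fails for some $t\in[T,2T]$, or at least $pT$ times $t\in[T,2T]$ satisfy $\mathcal D_t^{(k)}>0$.

*Proof.* We first show that all neurons are often near the kink. There is a constant $C_0$, uniform over small $\zeta$, such that $|\Delta B|\le C_0/T$ on $\mathcal G_t(\zeta)$ and $\lambda/\beta\le C_0/T$.

For $R\ge C_0$, put $\Phi(B)=\sqrt{(R/T)^2+B^2}$. We have $|\Phi'|\le1$ and $\Phi''\le T/R$. Also $|\Phi'|\le C_0/R$ on $[0,\lambda/\beta]$, and $|\Phi'|\ge1/\sqrt2$ when $|B|>R/T$. By (C.6), on $\mathcal G_t(\zeta)$,

$$T\,\mathbb E_t\Delta\Phi(B)\le-\tfrac1{12}\mathbf 1\{|B|>R/T\}+2C_0^2/R.$$

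Sum over $[T,2T)$, stopping if $\mathcal G_t(\zeta)$ fails. By Azuma's inequality, the martingale part is at most $\zeta$ except with probability $e^{-cT}$. Moreover, $\Phi(B_T)-\Phi(B_{2T})\le|B_T|<\zeta$. Hence each neuron has $|B|>R/T$ at no more than $24(\zeta+C_0^2/R)T$ times.

Choose $R$ large and $\zeta$ small so that this is at most $T/(4m)$. Call $t$ *near* if $\mathcal G_t(\zeta)$ holds and all $2m$ neurons have $|B|\le R/T$. Then at least $T/2$ times in $[T,2T)$ are near.

Take $J$ from Lemma C.6, and let $\pi>0$ be the probability of the prescribed $J$ letters. Within one residue class modulo $J$, the blocks $[t,t+J)$ are disjoint. So the variables

$$\mathbf 1\{t\text{ is near}\}\big(\mathbf 1\{\text{the prescribed letters start at }t\}-\pi\big)$$

are bounded martingale differences along that class.

Some class contains at least $T/(3J)$ near times $t\le2T-J$. Apply Azuma's inequality to each of the $J$ classes. Except with probability $Ce^{-cT}$, at least $\pi T/(6J)$ of these times are followed by the prescribed letters. Each of them gives $\mathcal D_{t+J}^{(k)}>0$. ∎

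### Proof of Theorem 3.1 and Theorem 3.4(2)

By Lemma C.3, $\eta L(W_t)=(1+o(1))(\mu_0+\mu_1+\mu_2)$, with $t(\mu_1+\mu_2)\to2/\sigma$ and $\limsup t\mu_0\le1$. By (1),

$$\frac2\sigma=\frac1{\gamma^2}-\frac12+\frac1{2-\varepsilon}\in[\gamma^{-2},\gamma^{-2}+1].$$

This proves the loss estimate.

Lemma C.3 also shows that $\mathcal G_t(\zeta)$ holds for all large $t$, almost surely. Apply Lemma C.7 in case (a) or (b), together with the Borel–Cantelli lemma. Every sufficiently late window $[T,2T]$ then contains at least $pT$ times with positive drift. The lower density is therefore at least $p/2$. ∎

### Proof of Corollary 3.3

In part 1 we have $\lambda\le2\gamma^2$. Hence $\tilde\gamma\ge\gamma(1-4\gamma)$ and $\tilde\gamma-3\lambda\ge\gamma(1-10\gamma)$. Their product exceeds $\gamma^2(1-14\gamma)\ge\lambda/2$, so Theorem 3.2 applies with $k=1$.

In part 2 we have $\nu=1$. The function $\lambda(1-\lambda)-2\gamma^2(1+5\lambda)$ is concave in $\lambda$. For $\gamma\le1/14$ it is nonnegative at both $\lambda=2\gamma^2(1+14\gamma)$ and $\lambda=1-13\gamma^2$. So (2) holds between these values, and Theorem 3.1 applies. ∎

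### Proof of Theorem 3.4(3)

All neurons of the same type coincide. Let $y_t=B_t/\tau_t$ be the position of type 1. By Lemma C.3, $y_t/t\to0$, and therefore

$$y_{t+1}=y_t+sN_1-\phi'(B_t)N_2+o(1),$$

uniformly over the next batch.

Choose a Lipschitz function $\varphi$ with $\mathbf 1_{[-0.4,0.4]}\le\varphi\le\mathbf 1_{[-0.6,0.6]}$, and put $\Phi(y)=|y|-\varphi(y)$. If $y>0.6$, then $\Phi(y-1)\le y-1$. If $y<-0.6$, then $\Phi(y+s)\le-y-s$. Any single move raises $\Phi$ by at most $2$. Each of the two moves has probability $q$, so

$$\mathbb E_t\Delta\Phi(y_t)\le q\big((4+\varepsilon)\mathbf 1\{|y_t|\le0.6\}-\varepsilon\big)+o(1).$$

Since $\Phi\ge-1$, the martingale law of large numbers shows that $\{t:|y_t|\le0.6\}$ has lower density at least $\varepsilon/(4+\varepsilon)\ge\gamma^2/5$.

At these times the second difference in (C.9) equals $\lambda(\frac34-|y_t|)\ge6\gamma^2$ for type 1. For type 2 it is nonnegative. Inequalities (C.8) and (C.9), with $J=0$ and $\nu=1$, give

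$$\eta\mathcal D_t\ge q^2\tau_t^2\big(6\gamma^2-2\lambda^2-4\varepsilon-6\varepsilon^2-O(\zeta)\big)>0$$

for small $\zeta$ and all large such $t$. ∎

### Proof of Theorem 3.5(2)

Put $T=\lceil\beta n/(600b\gamma^4)\rceil$. As $\beta\to\infty$,

$$\beta\tau_{2T}\to300\gamma^4/\sigma>132\varepsilon,$$

so case (c) holds throughout $[T,2T]$ for large $\beta$. Take $\zeta$ from Lemma C.7, chosen small enough for Lemma C.4. With probability tending to one, $\mathcal G_t(\zeta)$ holds on this whole window. Lemma C.7 then gives an unstable iteration $t\ge T$ with probability tending to one. On that event, $T_{\rm stab}>T$. ∎
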